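# EXACT DIMENSION DOUBLING AND THE ADMISSIBILITY OF MINIMAX ESTIMATORS OF MULTIPLE POISSON MEANS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For estimation of $p$ Poisson means under the loss $\sum(\theta_i-a_i)^2/\theta_i$, it is shown that an explicit linear formula converts every estimator of $2p$ normal means into a Poisson estimator. Its risk is nowhere larger than the normal risk averaged over rotations of each pair of coordinates. The formula preserves minimaxity and sends the James–Stein estimator to the Clevenson–Zidek estimator.

The correspondence extends to admissibility. Consider an estimator of bounded risk whose estimates at positive counts are bounded away from zero. It is admissible if and only if it is generalized Bayes with a recurrent birth and death chain, and this holds if and only if its normal counterpart is admissible. No symmetry or smoothness is assumed. Without the lower bound, the Poisson analogue of Brown's theorem is false for every $p\ge2$, and for large $p$ it is false even for minimax rules. The worst-case Bayesian cost of minimaxity under exponential priors is also found exactly, with all minimax rules allowed.

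## 1. Introduction

Suppose $X_1,\dots,X_p$ are independent Poisson variables with positive means $\theta_1,\dots,\theta_p$, and $\theta$ is to be estimated under the loss
$$L(\theta,a)=\sum_{i=1}^p\frac{(\theta_i-a_i)^2}{\theta_i}.\tag{1.1}$$
An estimator is minimax exactly when its risk never exceeds $p$, the risk of $X$. Put $Z=\sum X_i$. For $p\ge2$ all members of
$$\mathcal D=\Big\{\Big(1-\frac{\phi(Z)}{Z+p-1}\Big)X:\ 0\le\phi\le2(p-1),\ \phi\text{ nondecreasing}\Big\}\tag{1.2}$$
are minimax; see Clevenson and Zidek (1975), whose basic estimator has $\phi\equiv p-1$, and Tsui and Press (1982).

DasGupta and Bose (1987) asked how one should choose among minimax rules. They found the best member of $\mathcal D$ for many priors and computed its relative savings loss (RSL). They observed that this loss is already small for three Poisson means, while the normal problem needs five or six. Such a doubling of dimension has appeared elsewhere. It is suggested by the heuristics of Brown (1979). Johnstone and MacGibbon (1992, 1993) proved that the minimax risk over a large set is governed asymptotically by a domain in $2p$ dimensions, the polydisc transform of the set. These are parallels between formulas, or limit statements. Our first goal is to show that an exact identity between risk functions lies behind them.

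Our second goal is to decide which minimax rules are admissible, since only those are worth choosing. For normal means, Brown (1971) proved that a generalized Bayes rule of bounded risk is admissible if and only if an associated diffusion is recurrent. Johnstone (1984, 1986) introduced the corresponding birth and death chain for (1.1) and showed that admissibility implies recurrence. For $p=1$ he proved the converse under growth conditions. Sufficient conditions for smooth priors are in Brown and Hwang (1982), and complete classes in Brown and Farrell (1985). As far as we know, for $p\ge2$ the converse has been available only for priors of special form, and it has not been known whether bounded risk is enough.

We show that bounded risk is not enough, and that it becomes enough under the single further condition
$$\inf\{\delta_i(x):\ 1\le i\le p,\ x_i\ge1\}>0.\tag{1.3}$$
Under (1.3), admissibility for $p$ Poisson means is equivalent to admissibility for $2p$ normal means. For generalized Bayes rules violating (1.3) we obtain a necessary condition and a sufficient condition, but not a characterization.

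Section 2 contains the risk identity. Section 3 proves the admissibility theorem, and Section 4 constructs the counterexamples. In Section 5 we show that the limiting RSL of DasGupta and Bose is the exact worst case over exponential priors, even when all minimax rules compete.

## 2. Derivation of the Poisson rule from a normal rule

Write $P_\theta(x)$ for the probability function of $X$, $e_i$ for the $i$th unit vector, and $r(\pi,\delta)=\int R(\theta,\delta)\,d\pi$. The loss is convex, so we consider only nonrandomized rules. Negative estimates are allowed; replacing them by zero lowers the risk.

Let $\mathcal C$ be the class of rules with $\delta_i(x)=0$ whenever $x_i=0$. Letting $\theta_i\to0$ shows that every rule of bounded risk is in $\mathcal C$. A rule in $\mathcal C$ is determined by either of
$$b_i(x)=\delta_i(x+e_i),\qquad a_i(x)=\frac{b_i(x)}{x_i+1},\qquad x\in\mathbb Z_+^p .$$
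Since $P_\theta(x+e_i)/\theta_i=P_\theta(x)/(x_i+1)$, the risk of its $i$th coordinate is
$$R_i(\theta,\delta)=\theta_ie^{-\theta_i}+E_\theta\frac{(b_i(X)-\theta_i)^2}{X_i+1}=\theta_i+E_\theta\frac{b_i(X)^2-2\theta_ib_i(X)}{X_i+1}.\tag{2.1}$$
When it is finite, it also equals
$$E_\theta\big[(X_i+1)a_i(X)^2-2X_ia_i(X-e_i)+X_i\big].\tag{2.2}$$

For the normal problem, identify $\mathbb R^{2p}$ with $\mathbb C^p$ and scale Lebesgue measure so that $\int e^{-\|y\|^2}dy=1$. One observes $Y$ with density $e^{-\|y-\mu\|^2}$ and estimates $\mu$ under the loss $\|d-\mu\|^2$. Each real coordinate has variance $1/2$, so the minimax risk is again $p$.

Let $\tau(\mu)=(|\mu_1|^2,\dots,|\mu_p|^2)$. This map carries $dy$ to Lebesgue measure on the orthant. Let $\mathrm{Av}_\theta$ denote the average over $\{\mu:\tau(\mu)=\theta\}$, with independent uniform phases. Put
$$\bar R_i(\theta,d)=\mathrm{Av}_\theta\,E_\mu|d_i(Y)-\mu_i|^2,\qquad q_x(y)=P_{\tau(y)}(x).$$
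Thus $q_x$ is the probability density under which the $|Y_j|^2$ are independent Gamma$(x_j+1)$ variables and the phases are uniform. The *lift* $\tilde\pi$ of a measure $\pi$ is obtained by giving $\tau(\mu)$ the distribution $\pi$ and making the phases uniform.

**Lemma 1.** One has
$$\mathrm{Av}_\theta\, e^{-\|y-\mu\|^2}=\sum_xP_\theta(x)q_x(y),\qquad \mathrm{Av}_\theta\,\mu_ie^{-\|y-\mu\|^2}=y_i\sum_x\frac{\theta_i}{x_i+1}P_\theta(x)q_x(y).$$

**Proof:** Everything factors over coordinates, so let $p=1$. Expand
$$e^{-|y-\mu|^2}=e^{-|y|^2-\theta}\sum_{j,k\ge0}\frac{(y\bar\mu)^j(\bar y\mu)^k}{j!\,k!}.$$
Averaging retains the terms with $j=k$. After multiplication by $\mu$ it retains those with $j=k+1$. ∎

The first formula is the classical Poisson representation of the noncentral chi-square. The second is what makes the two losses match.

**Theorem 1.** Let $d$ be any estimator of $\mu$ with $\sum_i\bar R_i(\theta,d)<\infty$ for some $\theta\in(0,\infty)^p$. Define $\delta^d\in\mathcal C$ by
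$$\delta^d_i(x+e_i)=b_i(x)=\int\mathrm{Re}\big(\bar y_i\,d_i(y)\big)\,q_x(y)\,dy.\tag{2.3}$$
Then, wherever the left side is finite,
$$\bar R_i(\theta,d)=R_i(\theta,\delta^d)+\sum_xP_\theta(x)\int|d_i(y)-a_i(x)y_i|^2q_x(y)\,dy.\tag{2.4}$$
In particular, $R_i(\theta,\delta^d)\le\bar R_i(\theta,d)$ for every $i$ and $\theta$.

**Proof:** By the hypothesis and Lemma 1, $\int|d_i|^2q_x<\infty$ for every $x$, so (2.3) is defined. Expanding the square and using both parts of Lemma 1 gives
$$\bar R_i(\theta,d)=\theta_i+\sum_xP_\theta(x)\Big[\int|d_i|^2q_x-\frac{2\theta_ib_i(x)}{x_i+1}\Big].$$
The cross term converges absolutely by the Cauchy–Schwarz inequality. Since $\int|y_i|^2q_x=x_i+1$,
$$\int|d_i|^2q_x=\frac{b_i(x)^2}{x_i+1}+\int|d_i-a_i(x)y_i|^2q_x .$$
Now compare with (2.1). ∎

**Corollary 1.** If $d$ is minimax, so is $\delta^d$. For every class $\Gamma$ of priors on $(0,\infty)^p$ and every $M\in[p,\infty]$,
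$$\inf_{\delta:\ \sup R\le M}\ \sup_{\pi\in\Gamma}r(\pi,\delta)\ \le\ \inf_{d:\ \sup R\le M}\ \sup_{\pi\in\Gamma}r(\tilde\pi,d).$$

**Proof:** Sum the inequality of Theorem 1 over $i$, and then take suprema or integrate. ∎

Thus every Bayes, restricted-risk Bayes, Γ-minimax or constrained minimax value for $p$ Poisson means is at most its counterpart for $2p$ normal means. Since (2.4) holds for each coordinate, the same is true for weighted losses.

**Example.** Let $p\ge2$, $S=\|y\|^2$ and $d(y)=(1-g(S)/S)y$. Let $G_k$ denote a Gamma$(k)$ variable. Under $q_x$ the variable $S$ is distributed as $G_{z+p}$, and $|y_i|^2q_x=(x_i+1)q_{x+e_i}$. Hence
$$\delta^d(x)=\Big(1-\frac{E\,g(G_{z+p-1})}{z+p-1}\Big)x.\tag{2.5}$$
In our scaling the James–Stein estimator has $g\equiv p-1$, and (2.5) is then exactly the Clevenson–Zidek estimator. The minimax class of Baranchik (1970), with $g$ nondecreasing and $0\le g\le2(p-1)$, is mapped into $\mathcal D$.

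## 3. Admissibility and recurrence

Formula (2.3) need not send Bayes rules to Bayes rules, so admissibility requires a separate argument.

A *generalized prior* is a measure $\pi$ on $[0,\infty)^p$ whose marginal $m(x)=\int P_\theta(x)\,d\pi$ is positive and finite for every $x$. Such a measure is locally finite and charges the open orthant. Its generalized Bayes rule $\delta_\pi\in\mathcal C$ is given by
$$b_i(x)=E(\theta_i\mid x),\qquad a_i(x)=m(x+e_i)/m(x).$$

Johnstone's chain is the reversible nearest-neighbour chain on $\mathbb Z_+^p$ in which the edge $\{x,x+e_i\}$ has conductance $c_i(x)$. The conductances and the associated energy are
$$c_i(x)=\frac{(x_i+1)\,m(x+e_i)^2}{m(x)},\qquad \mathcal E(v)=\sum_{x,i}c_i(x)\big(v(x+e_i)-v(x)\big)^2.$$
The chain is recurrent if and only if there are finitely supported $v_n$ with $0\le v_n\le1$, $v_n(0)=1$ and $\mathcal E(v_n)\to0$; see Lyons and Peres (2016, Chapter 2).

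By Lemma 1, the normal marginal of $\tilde\pi$ is
$$f(y)=F(\tau(y)),\qquad F(t)=E_t\,m(X).$$
Its generalized Bayes rule is $d_\pi(y)=y+\frac12\nabla\log f(y)$. Call $f$ *recurrent* if there are smooth $v_n$, vanishing at infinity and at least $1$ on the unit ball, with $\int\|\nabla v_n\|^2f\to0$. As is standard, the $v_n$ can then be taken compactly supported and equal to $1$ on any prescribed ball. We use the following result.

**Brown's theorem** (1971). Suppose $f$ is finite. If $d_\pi$ is admissible, then $f$ is recurrent. If $f$ is recurrent and $\nabla\log f$ is bounded, then $d_\pi$ is admissible.

If $\delta\in\mathcal C$ has finite risk everywhere, the power series in (2.1) extend its risk continuously to the closed orthant. Let $\nu$ be a finite generalized prior with $r(\nu,\delta)<\infty$. By (2.1), $\delta_\nu$ minimizes $r(\nu,\cdot)$ over $\mathcal C$, and
$$D(\nu):=r(\nu,\delta)-r(\nu,\delta_\nu)=\sum_{x,i}m_\nu(x)\frac{(b_i^\nu(x)-b_i(x))^2}{x_i+1}.\tag{3.1}$$

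Square roots of vectors are taken coordinatewise. The letter $C$ denotes constants, which may depend on $p$ and $\pi$. The Chernoff bounds for the Poisson and gamma laws give, for every $A$ and uniformly in $\theta$ and $x$,
$$E_\theta e^{A\|\sqrt X-\sqrt\theta\|}\le C_A,\qquad\int e^{A\|\sqrt t-\sqrt x\|}P_t(x)\,dt\le C_A.\tag{3.2}$$

The first lemma is the necessary condition of Stein (1955), in the form we need. Write $\mathbf 1=(1,\dots,1)$.

**Lemma 2.** Let $\delta$ be admissible with bounded risk. For every $\eta>0$ there is a finitely supported measure $\nu$ on $(0,\infty)^p$ with $\nu\{\mathbf1\}=1$ and $D(\nu)<\eta$.

**Proof:** Let $s(\theta)=R(\theta,\delta)-\eta1\{\theta=\mathbf1\}$. By Fatou's lemma, each set $\{\delta'\in\mathcal C:R(\theta,\delta')\le s(\theta)\}$ is compact under pointwise convergence. By admissibility these sets have empty intersection. The same is therefore true as $\theta$ runs through some finite set $T$ containing $\mathbf1$.

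Hence $s|_T$ lies outside the closed convex set of vectors in $\mathbb R^T$ that majorize the risk of some member of $\mathcal C$. Strict separation gives a measure $\nu\ge0$ on $T$ with $\int s\,d\nu<r(\nu,\delta_\nu)$. This says that $D(\nu)<\eta\,\nu\{\mathbf1\}$. So $\nu\{\mathbf1\}>0$, and we rescale. ∎

**Lemma 3.** The rule $\delta_\pi$ has bounded risk if and only if
$$\big|\sqrt{b_i(x)}-\sqrt{x_i+1}\big|\le C\quad\text{for all }i,x.\tag{3.3}$$

**Proof:** Condition (3.3) is equivalent to $|\delta_i(x)-x_i|\le C\sqrt{x_i}$, which implies bounded risk.

Suppose conversely that the risk is bounded. We show that for each $K$ there are $K'>K$ and $C$ such that (3.3) holds at every $x$ having no coordinate in $(K,K']$. This suffices: iteration gives $p+1$ disjoint intervals, and the coordinates of any $x$ miss one of them. The constants below depend on $K$ but not on $K'$.

The function $\psi(s)=\log\int\prod_j\theta_j^{s_j}e^{-\theta_j}\,d\pi$ is finite and convex on $[0,\infty)^p$. At lattice points, $\psi(w+e_j)-\psi(w)=\log b_j(w)$. Therefore
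$$\log\delta_j(w)\le\partial_j\psi(w)\le\log b_j(w)\qquad(w_j\ge1).\tag{3.4}$$
Fix $x$ as above, and put $n=x+\mathbf1$ and $J=\{j:x_j>K'\}$. For $k\in\{0\}\cup\{e_i:i\notin J\}$ and $\xi\in[-3,3]^J$, define
$$w_k(\xi)=x+k+\sum_{j\in J}\xi_j\sqrt{n_j}\,e_j,\qquad\psi_k(\xi)=\psi(w_k(\xi))-\sum_{j\in J}\xi_j\sqrt{n_j}\log n_j.$$

Consider a box in $\xi$ each of whose sides is $[-3,-2]$, $[-1,1]$ or $[2,3]$. For $K'$ large, the central limit theorem shows that the lattice points $w_k(\xi)$ with $\xi$ in the box have $P_n$-probability at least $1/C$. The quantity
$$\sum_j\Big[\frac{(\delta_j(w)-n_j)^2}{n_j}+\frac{(b_j(w)-n_j)^2}{w_j+1}\Big]$$
has $P_n$-expectation at most twice the risk, by (2.1). So the box contains a point at which this quantity is at most $C$. Call such a point good. If $K'$ is large enough, (3.4) gives $|\partial_j\psi_k|\le C$ at good points, for all $j\in J$.

Now let $\xi\in[-1,1]^J$. Choose a good point $\xi'$ in the corner box whose signs agree with those of $\nabla\psi_k(\xi)$. By convexity,
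$$\sum_{j\in J}|\partial_j\psi_k(\xi)|\le\langle\nabla\psi_k(\xi),\xi'-\xi\rangle\le\langle\nabla\psi_k(\xi'),\xi'-\xi\rangle\le C.$$
So each $\psi_k$ is $C$-Lipschitz on $[-1,1]^J$.

For $i\in J$ this gives $|\log(b_i(x)/n_i)|\le C/\sqrt{n_i}$. For $i\notin J$, the difference $\psi_{e_i}-\psi_0$ equals $\log b_i(w_0(\xi))$ at lattice points. It is at most $C$ at a good point of the central box, and hence at most $C$ at $\xi=0$. Thus $b_i(x)\le C$. In both cases (3.3) follows. ∎

**Lemma 4.** Under (3.3), for every $A$ and uniformly in $x$,
$$E\big(e^{A\|\sqrt\theta-\sqrt{x+\mathbf1}\|}\mid x\big)\le C_A.$$

**Proof:** Fix $i$ and a positive integer $A$, and let $n=x_i+1$. It suffices to bound both tails of $\sqrt{\theta_i}-\sqrt n$ at level $s$ by $e^{-As}$, for all $s\ge s_0(A)$.

For the upper tail take $k=A\lceil\sqrt n+s\rceil$. We have $E(\theta_i^k\mid x)=\prod_{j=0}^{k-1}b_i(x+je_i)$. By (3.3), the square root of each factor is at most
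$$\sqrt n+A+\sqrt{2As}+C\le\sqrt n+s/2 .$$
Markov's inequality bounds the tail by $\{1-s/(2\sqrt n+2s)\}^{2k}\le e^{-As}$.

For the lower tail we may assume $\sqrt n\ge s$. Then $k=A\lceil\sqrt n\rceil\le n/2$ if $s_0$ is large. We have $E(\theta_i^{-k}\mid x)=\prod_{j=1}^kb_i(x-je_i)^{-1}$, and each $\sqrt{b_i(x-je_i)}$ is at least $\sqrt n-2A-C\ge\sqrt n-s/2$. So the tail is at most $\{1-s/(2\sqrt n)\}^{2k}\le e^{-As}$. ∎

**Lemma 5.** Under (3.3), $F$ is finite, and for some $C_0$,
$$F(t')\le e^{C_0\|\sqrt{t'}-\sqrt t\|}F(t)\quad\text{whenever }t'\ge t\text{ coordinatewise}.\tag{3.5}$$
If (1.3) also holds, then $\inf a_i(x)>0$, $\nabla\log f$ is bounded, and $F(t)\,E_t[1/m(X)]\le C$.

**Proof:** By (3.3), $|a_i(x)-1|\le C/\sqrt{x_i+1}$. Hence $m$ grows at most geometrically, and $F$ is finite and smooth. Also
$$a_i-1\le C\sqrt{a_i/(x_i+1)},$$
as one sees by treating $a_i\le1$ and $a_i>1$ separately. Next,
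$$\partial_iF(t)=E_t\big[m(X)(a_i(X)-1)\big],\qquad E_t\frac{t_i\,m(X)a_i(X)}{X_i+1}=\sum_xm(x+e_i)P_t(x+e_i)\le F(t).$$
The Cauchy–Schwarz inequality gives $\sqrt{t_i}\,\partial_iF\le CF$. Integrating gives (3.5).

Under (1.3), $a_i$ is bounded away from zero, because $b_i$ is and because $a_i\ge1/2$ for large $x_i$. The preceding argument then applies to $|a_i-1|$. It gives $\sqrt{t_i}\,|\partial_iF|\le CF$, so $\nabla\log f$ is bounded. Moreover $|\log a_i(x)|\le C(\sqrt{x_i+1}-\sqrt{x_i})$, so $\log m$ is Lipschitz in $\sqrt x$. Comparing $m(X)$ with $m(\lfloor t\rfloor)$ and using (3.2) proves the last assertion. ∎

**Theorem 2.** Let $\delta$ have bounded risk, and let $\delta_i(x)>0$ whenever $x_i\ge1$. If $\delta$ is admissible, then $\delta=\delta_\pi$ for a generalized prior $\pi$. When $\delta=\delta_\pi$, consider the statements

(i) $d_\pi$ is admissible for $2p$ normal means;

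(ii) $\delta_\pi$ is admissible for $p$ Poisson means;

(iii) the birth and death chain is recurrent.

Then (i) ⇒ (ii) ⇒ (iii). Under (1.3) the three statements are equivalent.

**Proof:** The representation and the implication (ii) ⇒ (iii) go back to Johnstone (1986) and Brown and Farrell (1985). Short proofs are included for completeness.

*Representation.* Take $\nu_n$ from Lemma 2 with $D(\nu_n)\to0$. Since $m_{\nu_n}\ge P_{\mathbf1}$, (3.1) gives $b^{\nu_n}\to b$ pointwise. The moments of the probability measures $e^{-\sum\theta_j}\nu_n(d\theta)/m_{\nu_n}(0)$ are finite products of values of $b^{\nu_n}$. They therefore converge to positive limits. A subsequence of these measures converges weakly, together with all moments. Multiplying the limit by $e^{\sum\theta_j}$ gives $\pi$.

*(i) ⇒ (ii).* Fix a compact set $T\subset(0,\infty)^p$ with $\pi(T)>0$. By Brown's theorem there is a smooth, compactly supported $v$, equal to $1$ on a large centred ball, with $\int\|\nabla v\|^2f$ as small as we please. Averaging over phases, we may assume that $v$ is a function of $\tau(y)$.

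Let $u(\mu)$ be the average of $v$ over the unit ball about $\mu$. Then $u=U\circ\tau$, where $U$ has compact support and equals $1$ on $T$. Also
$$\|\nabla u(\mu)\|^2\le C\int_{\|y-\mu\|\le1}\|\nabla v\|^2dy.\tag{3.6}$$
Put $\nu=U^2\pi$. We shall prove
$$D(\nu)\le C\int\|\nabla v\|^2f\,dy,\tag{3.7}$$
with $C$ independent of $v$.

We have $b_i^\nu-b_i=\mathrm{Cov}(\theta_i,U^2\mid x)/E(U^2\mid x)$. Following Eaton (1992), write the covariance using two independent posterior draws $\theta,\theta'$. The Cauchy–Schwarz inequality gives
$$\mathrm{Cov}(\theta_i,U^2\mid x)^2\le E(U^2\mid x)\;E\big[(\theta_i-\theta_i')^2(U(\theta)-U(\theta'))^2\mid x\big].$$
Let $Q$ be the measure $\pi(d\theta)P_\theta(x)\pi(d\theta'\mid x)$, which is symmetric in $\theta$ and $\theta'$. Let
$$H=1+\|\sqrt\theta-\sqrt{x+\mathbf1}\|+\|\sqrt{\theta'}-\sqrt{x+\mathbf1}\|.$$
Then $(\theta_i-\theta'_i)^2/(x_i+1)\le9H^4$.

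Because (3.5) is one-sided, we pass from $\theta$ to $\theta'$ through their coordinatewise minimum. By (3.1) and symmetry,
$$D(\nu)\le C\int H^4\big(U(\theta)-U(\theta\wedge\theta')\big)^2dQ.\tag{3.8}$$
Take any $\mu$ with $\tau(\mu)=\theta$. Join it by a segment to the point with the same phases and with moduli $\sqrt{\theta\wedge\theta'}$. The segment has length at most $H$, and no modulus increases along it. So (3.6) gives
$$\big(U(\theta)-U(\theta\wedge\theta')\big)^2\le CH^2\int\|\nabla v(y)\|^2\,1\{\|y-\mu\|\le2H,\ |y_j|\le|\mu_j|+1\ \forall j\}\,dy.$$
By (3.2) and Lemma 4, $E[H^61\{2H\ge s\}\mid\theta]\le C_Ae^{-As}$, uniformly in $\theta$. Take $A=C_0+1$, substitute in (3.8), and average over the phases of $\mu$. This gives $D(\nu)\le C\int\|\nabla v\|^2W\,dy$, where
$$W(y)=\int1\{|\mu_j|\ge|y_j|-1\ \forall j\}\,e^{-A\|y-\mu\|}\,\tilde\pi(d\mu).$$

It remains to show that $W\le Cf$. For $\zeta\in\mathbb C^p$, let $\zeta^+$ be obtained by adding $2$ to each modulus. The normal density is bounded below at bounded distances, so the unit ball about $\zeta$ has $\tilde\pi$-measure at most $Cf(\zeta^+)$. Integrating over the centres of such balls and using (3.5),
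$$W(y)\le C\int_{\{|\zeta_j|\ge|y_j|-2\ \forall j\}}e^{-A\|y-\zeta\|}f(\zeta^+)\,d\zeta\le Cf(y)\int e^{-\|y-\zeta\|}d\zeta .$$
This proves (3.7).

We finish by the argument of Blyth (1951). If $\delta'$ dominates $\delta_\pi$, it has bounded risk and lies in $\mathcal C$. By strict convexity, $\delta''=(\delta'+\delta_\pi)/2$ is strictly better than $\delta_\pi$ throughout the open orthant. By continuity it is no worse on the boundary. Hence
$$D(\nu)\ge\int_T\big[R(\theta,\delta_\pi)-R(\theta,\delta'')\big]d\pi>0 .$$
This lower bound does not depend on $v$, which contradicts (3.7).

*(ii) ⇒ (iii).* Suppose the chain is transient. Its Green function $h>0$ with pole at $0$ satisfies $\sum_{x'\sim x}c(x,x')(h(x')-h(x))\le0$, with strict inequality at $0$. Here $c(x,x')$ is the conductance of the edge. Define $\delta'\in\mathcal C$ by
$$a_i'(x)=a_i(x)\sqrt{h(x+e_i)/h(x)}.$$
The inequality for $h$ gives $(x_i+1)a_i'(x)^2\le\sum_{x'}c(x,x')/m(x)\le C(1+\sum x_j)$. So $\delta'$ has finite risk.

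By (2.2), $R(\theta,\delta')-R(\theta,\delta_\pi)=E_\theta\Delta(X)$, where
$$m(x)\Delta(x)=\sum_ic_i(x)\Big(\frac{h(x+e_i)}{h(x)}-1\Big)+\sum_{i:\,x_i\ge1}2c_i(x-e_i)\Big(1-\sqrt{\frac{h(x)}{h(x-e_i)}}\Big).$$
Since $2(1-s)\le s^{-2}-1$ for $s>0$, this is at most $\sum_{x'}c(x,x')(h(x')/h(x)-1)$. Hence $\delta'$ dominates $\delta_\pi$.

*(iii) ⇒ (i) under (1.3).* Take $v_n$ as in the criterion for recurrence. Since $\mathcal E(v_n)\to0$, we have $v_n\to1$ pointwise. Put $V_n(t)=E_tv_n(X)$. Each $V_n$ vanishes at infinity, and $V_n\to1$ uniformly on compact sets.

We have $\partial_iV_n=E_t[v_n(X+e_i)-v_n(X)]$. By the Cauchy–Schwarz inequality and Lemma 5,
$$(\partial_iV_n)^2F\le C\,E_t\big[m(X)(v_n(X+e_i)-v_n(X))^2\big].$$
Now $\int t_iP_t(x)\,dt=x_i+1$, and $(x_i+1)m(x)=c_i(x)/a_i(x)^2\le Cc_i(x)$. Therefore
$$\int\|\nabla(V_n\circ\tau)\|^2f\,dy=4\sum_i\int t_i(\partial_iV_n)^2F\,dt\le C\,\mathcal E(v_n)\to0 .$$
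The functions $2V_n\circ\tau$ show that $f$ is recurrent. By Lemma 5, $\nabla\log f$ is bounded. Brown's theorem now gives (i). ∎

**Remark.** Theorem 2 identifies all admissible minimax rules satisfying (1.3). By Lemma 3, condition (1.3) is automatic for a bounded-risk rule $\delta_\pi$ if $\pi$ is a product measure, or if $\delta_\pi$ is $X$ times a function of $Z$.

**Remark.** The proof of (i) ⇒ (ii) uses only the recurrence of $f$. Suppose, for instance, that $\pi\{\sum\theta_j\le s\}=O(s)$ as $s\to\infty$. Then $f$ has mass $O(s^2)$ on the ball of radius $s$, and logarithmic cutoffs show that it is recurrent. So $\delta_\pi$ is admissible for every such prior, however irregular, provided its risk is bounded.

## 4. Recurrent rules which are inadmissible

Condition (1.3) has no counterpart in Brown's theorem. We now show that it cannot be dropped.

The reason is as follows. Take three points $w_0,w_1,w_2$ with first coordinates $0,1,2$ and the same remaining coordinates. By the Cauchy–Schwarz inequality, every Poisson mixture satisfies
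$$m_\nu(w_1)^2\le2\,m_\nu(w_0)\,m_\nu(w_2).\tag{4.1}$$
The chain takes no account of this constraint. If $m$ nearly attains equality in (4.1), the constraint acts as an additional one-way connection in the network.

Define continuous functions $\alpha,\beta,\gamma,\omega$ on $[0,\infty)$, constant on $[0,1]$ and linear between consecutive powers of $2$. For $\ell=16^n$, $n\ge0$, their values are given in Table 1.

Table 1: Values at the knots

| $s$ | $\ell$ | $2\ell$ | $4\ell$ | $8\ell$ |
|---|---|---|---|---|
| $\alpha(s)$ | $2\ell$ | $-\ell$ | $3\ell$ | $-11\ell$ |
| $\beta(s)$ | $2\ell$ | $-\ell$ | $2\ell$ | $-11\ell$ |
| $\gamma(s)$ | $\ell$ | $5\ell$ | $5\ell$ | $5\ell$ |
| $\omega(s)$ | $0$ | $0$ | $0$ | $13\ell$ |

All four functions are Lipschitz, and $\alpha-\gamma\le\beta\le\alpha$. Put
$$B(t,s)=\beta(s)+\min\{4t,\omega(s)\}-(t-s)_+ .$$
For $p=2$, let $\pi=\pi_1+\pi_2$, where

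- $\pi_1$ has density $\exp B(\sqrt{\theta_1},\sqrt{\theta_2})$;
- $\pi_2$ is carried by the curve $\theta_1=\exp\{-\gamma(\sqrt{\theta_2})\}$ and gives $\theta_2$ the density $\exp\{(\alpha+2\gamma)(\sqrt{\theta_2})\}$.

Write $t=\sqrt{x_1}$ and $s=\sqrt{x_2}$, and call $\{x_1=k\}$ *row $k$*. The symbol $\asymp$ means that the ratio lies between two positive constants.

**Lemma 6.** The rule $\delta_\pi$ has bounded risk, and
$$m(x)\asymp e^{\alpha(s)+(2-x_1)\gamma(s)}\quad(x_1\le2),\qquad m(x)\asymp e^{B(t,s)}\quad(x_1\ge3).\tag{4.2}$$
Moreover $c_i(x)\asymp(x_i+1)e^{\chi}$, where $\chi$ is given in Table 2.

Table 2: Exponents of the conductances

| edge | in row $k\le2$ | rows 0–1 | rows 1–2 | rows 2–3 | within $x_1\ge3$ |
|---|---|---|---|---|---|
| $\chi$ | $\alpha+(2-k)\gamma$ | $\alpha$ | $\alpha-\gamma$ | $2\beta-\alpha$ | $B(t,s)$ |

**Proof:** For a Lipschitz function $\Phi$, (3.2) and Jensen's inequality give $\int e^{\Phi(\sqrt\theta)}P_\theta(x)\,d\theta\asymp e^{\Phi(\sqrt x)}$. Hence the marginal $m_1$ of $\pi_1$ satisfies $m_1\asymp e^B$.

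In the same way, the marginal $m_2$ of $\pi_2$ satisfies $m_2(k,x_2)\asymp e^{\alpha+(2-k)\gamma}$ for $k\le2$. In these rows $m_1\asymp e^\beta\le Cm_2$. For $k\ge3$ we have $\alpha+(2-k)\gamma\le\beta$, and so
$$m_2(k,x_2)\le Ce^{\beta(s)}/k!\le C\,m_1(k,x_2)\,e^{\sqrt k}/k!.$$
This proves (4.2), and Table 2 follows.

By (3.2), these upper bounds remain valid when $(\theta_i-x_i-1)^2/(x_i+1)$ is inserted in the integrals. The only change is an extra factor $k+1$ for $\pi_2$, and $(k+1)e^{\sqrt k}/k!$ is bounded. So the inserted quantity has bounded posterior mean. This gives (3.3), and Lemma 3 applies. ∎

**Lemma 7.** The chain of $\pi$ is recurrent.

**Proof:** Consider the finite set
$$\Omega=\{x_1\le N,\ s\le2\ell\}\cup\{x_1\le1,\ s\le8\ell\}.$$
The edges leaving it are of four kinds.

- Those in rows $0$ and $1$ at $s=8\ell$ have $\chi\le-\ell$.
- Those between rows $1$ and $2$, with $2\ell<s\le8\ell$, have $\chi\le-2\ell$.
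- Those in rows $k\ge2$ at $s=2\ell$ have $\chi=-\ell-(\sqrt k-2\ell)_+$.
- Those between rows $N$ and $N+1$ have total conductance tending to $0$ as $N\to\infty$.

For $N$ large enough, therefore, $\mathcal E(1_\Omega)\le C\ell^4e^{-\ell}$. This tends to $0$ as $\ell\to\infty$. ∎

**Lemma 8.** The rule $\delta_\pi$ is inadmissible.

**Proof:** Suppose it is admissible. Take $\nu$ from Lemma 2, and put $u=\sqrt{m_\nu/m}>0$. By (3.1),
$$\eta>D(\nu)=\sum_{x,i}c_i(x)\frac{(u(x+e_i)^2-u(x)^2)^2}{u(x)^2}\ge\mathcal E(u).$$

For $\ell=16^n$, let $o_n=(0,\ell^2)$ and $w_k=(k,16\ell^2)$, $k=0,1,2$. Consider three lattice paths made of straight pieces:
$$o_n\to w_0;\qquad o_n\to(1,\ell^2)\to w_1;\qquad w_2\to(16\ell^2,16\ell^2)\to(16\ell^2,256\ell^2)\to o_{n+1}.$$
Each has $O(\ell^2)$ edges. By Tables 1 and 2, all these edges have $\chi\ge\ell$; on the middle piece of the third path, $\chi=\beta+\omega\ge2\ell$. The Cauchy–Schwarz inequality along the paths gives
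$$|u(w_0)-u(o_n)|+|u(w_1)-u(o_n)|+|u(w_2)-u(o_{n+1})|\le C\sqrt\eta\,\ell e^{-\ell/2}.\tag{4.3}$$

Next we show that $m$ nearly attains equality in (4.1). The part of $\pi_2$ with $2\ell\le\sqrt{\theta_2}\le8\ell$ has $\theta_1=e^{-5\ell}$. It therefore contributes $Me^{-5k\ell}$ to $k!\,m(w_k)$, with $M$ independent of $k$. On the rest of $\pi_2$ we have $|\sqrt{\theta_2}-4\ell|\ge2\ell$, so by (3.2) and (4.2) it contributes at most $Ce^{-\ell}m(w_k)$. The same bound holds for $\pi_1$, because $\beta(4\ell)=\alpha(4\ell)-\ell$.

Fix $n_0$ so large that $Ce^{-\ell}<1/2$ for $n\ge n_0$. For such $n$,
$$m(w_1)^2\ge(1-Ce^{-\ell})^2\cdot2\,m(w_0)m(w_2).$$
Combining this with (4.1),
$$u(w_2)\ge(1-Ce^{-\ell})\frac{u(w_1)^2}{u(w_0)}\ge(1-Ce^{-\ell})\big(2u(w_1)-u(w_0)\big).$$
By (4.3), therefore,
$$u(o_{n+1})\ge(1-Ce^{-\ell})\,u(o_n)-C\sqrt\eta\,\ell e^{-\ell/2}.$$

The starting value satisfies $u(o_{n_0})^2\ge P_{\mathbf1}(o_{n_0})/m(o_{n_0})$, whatever $\eta$ is. The errors are summable in $n$. For small $\eta$ it follows that $\inf_{n\ge n_0}u(o_n)>0$. Since $m(o_n)\asymp e^{4\ell}$, we get $m_\nu(o_n)\to\infty$. This is impossible for a finite measure $\nu$. ∎

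**Theorem 3.** For every $p\ge2$ there is an inadmissible generalized Bayes rule with bounded risk and a recurrent chain. For all sufficiently large $p$ it can be chosen minimax.

**Proof:** Lemmas 6–8 settle $p=2$. For $p>2$, let $\pi^*$ be the product of $\pi$ and the measures $e^{-\sqrt{\theta_j}}d\theta_j$, $3\le j\le p$. The new marginal factors are $\asymp e^{-\sqrt{x_j}}$, and the risk is bounded as in Lemma 6. The sets $\Omega\times[0,N']^{p-2}$, with $N'$ large, prove recurrence. Improving the first two coordinates proves inadmissibility.

For the minimax example we use a proper prior $\sigma_k$ on $k\ge4$ coordinates, of the type considered by Clevenson and Zidek. Given $\lambda$, the coordinates are independent exponentials of rate $\lambda$, and $\varepsilon=\lambda/(1+\lambda)$ has density $2\varepsilon$ on $(0,1)$. This prior has finite mean. Its marginal is $2\int_0^1\varepsilon^{k+1}(1-\varepsilon)^zd\varepsilon$, so $a_i(x)=(z+1)/(z+k+3)$.

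Put $K=k+2$. The integrand of (2.2), summed over $i$, equals
$$k+\frac{6K}{z+K+1}-\frac{2K^2}{z+K}+\frac{K^2(z+k)}{(z+K+1)^2}\ \le\ k-\frac{K(k-4)}{z+K}.$$
By Jensen's inequality, the risk of $\delta_{\sigma_k}$ is at most $k-(k-4)/(1+\sum\theta_j)$.

Now let $p\ge8$, and write $\theta=(\theta',\theta'')$ with $\theta'$ of dimension four. Let $\pi^*$ be the four-dimensional prior above, and put
$$\sigma=\sigma_4\otimes\sigma_{p-4},\qquad\Pi=\sigma+\pi^*\otimes(\text{unit mass at }\theta''=0).$$
If $x''\ne0$, then $b^\Pi(x)=b^\sigma(x)$. If $x''=0$, then $b^\Pi(x)$ is a convex combination of $b^\sigma(x)$ and $(b^{\pi^*}(x'),0)$. With $\Lambda=\sum\theta_j''$, (2.1) therefore gives
$$R(\theta,\delta_\Pi)\le p-\frac{p-8}{1+\Lambda}+e^{-\Lambda}\Big(\sup_{\theta'}R(\theta',\delta_{\pi^*})+\Lambda^2\Big).$$
The supremum does not depend on $p$. Hence $\delta_\Pi$ is minimax for large $p$.

By the Cauchy–Schwarz inequality, each conductance of $\Pi$ is at most that of $\sigma$, plus that of $\pi^*$ if the edge lies in $\{x''=0\}$. The conductances of $\sigma$ have a finite sum, because $a_i\le1$ and $\sigma$ has finite mean. So the sets $\Omega\times[0,N']^{p-2}$, chosen to exhaust the lattice, again prove recurrence.

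Finally, on the plane $x_3=\dots=x_p=0$, the marginal of $\Pi$ is a constant multiple of $m$ plus a term between $0$ and $1$. At every vertex used in Lemma 8, $m\ge e^{2\ell}/C$. So that proof applies unchanged in this plane, and $\delta_\Pi$ is inadmissible. ∎

## 5. RSL's among all minimax rules

Let $p\ge2$, let $\pi_\lambda$ make the $\theta_i$ independent exponentials of rate $\lambda$, and put $\varepsilon=\lambda/(1+\lambda)$. The Bayes rule is $(1-\varepsilon)X$, with Bayes risk $p(1-\varepsilon)$. The relative savings loss of Efron and Morris (1971) is
$$\mathrm{RSL}(\delta,\lambda)=\frac{r(\pi_\lambda,\delta)-p(1-\varepsilon)}{p\varepsilon}.$$
DasGupta and Bose found the rule $\delta^*_\lambda$ that minimizes this over $\mathcal D$. They showed that, as $\lambda\to0$, its RSL tends to
$$\rho_p=P(N\le p-1)-P(N=p),$$
where $N$ is Poisson with mean $\kappa=2(p-1)$. Their numerical values suggest that $\rho_p$ is an upper bound for all $\lambda$. Their analysis does not cover minimax rules outside $\mathcal D$.

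**Theorem 4.** For every $p\ge2$ and $\lambda>0$,
$$\rho_p-\lambda(1-\rho_p)\ \le\ \inf_{\delta\ \mathrm{minimax}}\mathrm{RSL}(\delta,\lambda)\ \le\ \mathrm{RSL}(\delta_\lambda^*,\lambda)\ \le\ \rho_p .$$
Hence both middle terms have supremum $\rho_p$ over $\lambda$.

**Proof:** The lift of $\pi_\lambda$ is a normal prior. Its Bayes rule is $(1-\varepsilon)Y$, and its Bayes risk is also $p(1-\varepsilon)$. Take the restricted-risk rule of Berger (1982), which has $g(S)=\min(\varepsilon S,\kappa)$ in the notation of the Example. Marginally $\varepsilon S$ is distributed as $G_p$, so this rule has excess Bayes risk
$$\varepsilon\,E\frac{(G_p-\kappa)_+^2}{G_p}=\varepsilon\big[pP(N\le p)-2\kappa P(N=p-1)\big]=p\varepsilon\rho_p .$$
Here we used $P(G_k>\kappa)=P(N\le k-1)$. By (2.5), its image lies in $\mathcal D$. By Theorem 1, the image has RSL at most $\rho_p$. This proves the upper bounds.

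For the lower bound we use an information inequality of the kind employed by Brown and Hwang (1982). Let $\Lambda=\sum\theta_j$, and let $\nu$ have a positive $C^1$ density $k(\Lambda)$ that decays exponentially, together with its derivative. Integration by parts gives
$$m_\nu(x)\big(b^\nu_i(x)-x_i-1\big)=\int\theta_i\,k'(\Lambda)P_\theta(x)\,d\theta .$$
Apply (3.1) to the rule $X$, and use the Cauchy–Schwarz inequality and $E_\theta[\theta_i/(X_i+1)]\le1$. For every minimax $\delta$ we obtain
$$\int\big(p-R(\theta,\delta)\big)k\,d\theta\le\sum_{x,i}m_\nu(x)\frac{(b_i^\nu(x)-x_i-1)^2}{x_i+1}\le\int\Lambda\frac{k'^2}{k}\,d\theta.\tag{5.1}$$

Let $k_0(\Lambda)=\lambda^pe^{-\lambda\Lambda}$ for $\lambda\Lambda\le\kappa$, and $k_0(\Lambda)=\lambda^pe^{-\kappa}\{\kappa/(\lambda\Lambda)\}^\kappa$ otherwise. Then $k_0$ majorizes the density of $\pi_\lambda$. Use (5.1) with $k=k_0e^{-\eta\Lambda}$ and let $\eta\downarrow0$.

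Monotone convergence applies on the left, since $p-R\ge0$. Dominated convergence applies on the right, since $\kappa>p-1$ and $\eta^2e^{-\eta\Lambda}\le\min(1,\Lambda^{-2})$ for $\eta\le1$. Hence
$$p-r(\pi_\lambda,\delta)\le\int\Lambda\frac{k_0'^2}{k_0}\,d\theta=\lambda p\big[P(N>p)+2P(N=p)\big]=\lambda p(1-\rho_p).$$
Dividing by $p\varepsilon$ gives $1-\mathrm{RSL}(\delta,\lambda)\le(1+\lambda)(1-\rho_p)$. ∎

Thus, over exponential priors, insisting on minimaxity costs at most $e^{-2}\approx13.5\%$ of the possible savings for two Poisson means, and at most $\frac73e^{-4}\approx4.3\%$ for three. No choice of minimax rules lowers either figure.

## References

Baranchik, A. J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution. *Ann. Math. Statist.* **41**, 642–645.

Berger, J. (1982). Estimation in continuous exponential families: Bayesian estimation subject to risk restrictions and inadmissibility results. *Statistical Decision Theory and Related Topics III* **1**, 109–141, Academic Press, New York.

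Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* **22**, 22–42.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42**, 855–903.

Brown, L. D. (1979). A heuristic method for determining admissibility of estimators, with applications. *Ann. Statist.* **7**, 960–994.

Brown, L. D., and Farrell, R. H. (1985). Complete class theorems for estimation of multivariate Poisson means and related problems. *Ann. Statist.* **13**, 706–726.

Brown, L. D., and Hwang, J. T. (1982). A unified admissibility proof. *Statistical Decision Theory and Related Topics III* **1**, 205–230, Academic Press, New York.

Clevenson, M. L., and Zidek, J. V. (1975). Simultaneous estimation of the means of independent Poisson laws. *Jour. Amer. Statist. Assoc.* **70**, 698–705.

DasGupta, A., and Bose, A. (1987). Γ-minimax and restricted-risk Bayes estimation of multiple Poisson means under ε-contaminations of the subjective prior. *Technical Report* **#87-7**, Department of Statistics, Purdue University.

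Eaton, M. L. (1992). A statistical diptych: admissible inferences, recurrence of symmetric Markov chains. *Ann. Statist.* **20**, 1147–1179.

Efron, B., and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I: the Bayes case. *Jour. Amer. Statist. Assoc.* **66**, 807–815.

Johnstone, I. M. (1984). Admissibility, difference equations and recurrence in estimating a Poisson mean. *Ann. Statist.* **12**, 1173–1198.

Johnstone, I. M. (1986). Admissible estimation, Dirichlet principles and recurrence of birth-death chains on $\mathbb Z_+^p$. *Probab. Theory Related Fields* **71**, 231–269.

Johnstone, I. M., and MacGibbon, K. B. (1992). Minimax estimation of a constrained Poisson vector. *Ann. Statist.* **20**, 807–831.

Johnstone, I. M., and MacGibbon, K. B. (1993). Asymptotically minimax estimation of a constrained Poisson vector via polydisc transforms. *Ann. Inst. H. Poincaré Probab. Statist.* **29**, 289–319.

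Lyons, R., and Peres, Y. (2016). *Probability on Trees and Networks*, Cambridge University Press, New York.

Tsui, K. W., and Press, S. J. (1982). Simultaneous estimation of several Poisson parameters under k-normalized squared error loss. *Ann. Statist.* **10**, 93–100.
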